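# The evolving interfaces that static interaction patterns can define

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial tree describes an interface that changes shape as it is used. Spivak showed that polynomial trees form a monoidal closed category $\mathbf{PolyTr}$, containing fixed interfaces as constant trees and static interaction patterns as stateless maps. Tensor products and internal homs of constant trees are again constant, so these operations never turn a fixed interface into an evolving one.

Here we work with finite arities, show that $\mathbf{PolyTr}$ also has all finite limits and colimits, and determine what they generate. Closing the stateless maps under the monoidal closed structure, equalizers, and inverses of isomorphisms yields, up to equivalence, exactly the trees and maps computable in Kalmár elementary time. If we instead allow arbitrary maps, and close the constant trees alternately under finite limits and finite colimits, we obtain a strict hierarchy. For every $k\ge2$ we characterize its $k$th level by growth bounds that are exponential towers of heights $k$ and $k+1$.

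## 1 Introduction

Take a box with one input bit and one output bit, and place it inside a box with two input bits and no output. The inner box can be wired to listen to either outer input. In the language of polynomial functors [NS25], these two wiring diagrams are maps
$$2\mathsf y^2\rightrightarrows \mathsf y^4.$$
Their equalizer in $\mathbf{Poly}$ is $2\mathsf y$, a box with one output bit and no input.

The answer changes when the interaction is repeated. In Spivak's category $\mathbf{PolyTr}$ [Spi26], interfaces and wirings may both depend on what has happened so far. There the same two diagrams have an equalizer whose interface in round $n$ is $2^{2^n}\mathsf y$. It shows one bit for each input history that the inner box might have heard. Thus an equation between static wirings can define an interface that grows.

The category $\mathbf{PolyTr}$ was introduced to go beyond the bicategory $\mathbb O\mathbf{rg}$ of dynamic organizations [SS22], where wirings evolve but interfaces do not. Its main structure theorem provides a tensor product, an internal hom, and coproducts. The present paper adds the remaining finite limits and colimits, and measures how far they lead from fixed interfaces. For trees with finite arities we show the following.

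- $\mathbf{PolyTr}$ has all finite limits and colimits (Proposition 3.1). In particular it has products, contrary to [Spi26, Remark 3.15].
- Call a tree or map *definable* if it is obtained from maps of finite polynomials using the monoidal closed structure, equalizers, and inverses of isomorphisms. Call it *elementary* if its first $n$ rounds can be computed in time bounded by a fixed tower of exponentials in $n$. The definable trees and maps are elementary, and this inclusion is an equivalence of categories (Theorem 4.11).
- Close the constant trees under finite limits of arbitrary diagrams, then under finite colimits, and so on. For $k\ge2$, the trees reached in $k$ stages are exactly those satisfying explicit growth bounds, and each further stage adds one exponential (Theorem 5.4).

The second result is a lower bound on any effective version of $\mathbf{PolyTr}$. A subcategory that contains the static wirings and is closed under these operations cannot be confined to finite-state maps, or to any one tower of running time. The bound is sharp, because the elementary trees and maps form such a subcategory.

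Several ingredients come from earlier work. Proposition 3.1 iterates the familiar formulas for limits and colimits in a free coproduct completion; see [AR20], and [LV24, Lemma 3.2] for the product. The tensor and hom formulas also occur in Hyvernat's category of games and simulations [Hyv14]. The connection between finite types and elementary complexity is classical, both for the $\lambda$-calculus [Sta79, Mai92] and for higher-order logic on finite structures [Lei89, HS91]. We borrow nested binary counters from Stockmeyer [Sto74], the evaluation of quantifiers by iteration from Mairson [Mai92], and computation by unique solutions from the theory of implicit definability [Kol90]. In those settings some iterator, quantifier, or relation between time steps is given. Our generators have none of these, so we must extract them from equalizers and then recover all the trees and maps.

**Plan of the paper.** Section 2 fixes notation. Section 3 constructs limits and colimits and computes the equalizers we need. Section 4 identifies the definable trees and maps, and Section 5 treats alternating limits and colimits.

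## 2 Preliminaries

Until the final remark, all polynomials have finitely many positions and directions. This is the setting of [Spi26] for the universe of finite cardinalities.

### 2.1 Polynomial trees and their maps

A *polynomial tree* $\mathtt p$ consists of a root polynomial and, for each of its positions $i$ and each direction $d$ at $i$, a child tree $\mathtt p_{i,d}$. Its iterated children are its *nodes*. Round $n$ takes place at depth $n$, starting from $n=0$. A position with no directions is called a *stop*.

In each round, a map $\mathtt p\to\mathtt q$ sees a position $i$ of $\mathtt p$ and produces a position $j$ of $\mathtt q$. It then sees a direction $e$ at $j$ and produces a direction $d$ at $i$, and continues as a map $\mathtt p_{i,d}\to\mathtt q_{j,e}$. In particular, maps send stops to stops.

The tree $\mathtt p\otimes\mathtt q$ has pairs of positions, pairs of directions, and children $\mathtt p_{i,d}\otimes\mathtt q_{j,e}$. A position of $[\mathtt p,\mathtt q]$ is a map between the root polynomials. A direction there is a pair $(i,e)$ as above, with child $[\mathtt p_{i,d},\mathtt q_{j,e}]$. These operations make $\mathbf{PolyTr}$ symmetric monoidal closed [Spi26, Proposition 3.13 and Theorem 3.16].

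The *constant tree* $\overline p$ carries the polynomial $p$ at every node. The *stateless map* $\overline\varphi$ applies the polynomial map $\varphi$ in every round. The monoidal unit is $\overline{\mathsf y}$, and constant trees are closed under $\otimes$ and $[-,-]$. We write
$$B:=\overline{2\mathsf y},\qquad S:=\overline{\mathsf y+1}.$$

For sequences $X,Y$ of nonempty finite sets, let $X\mathsf y^Y$ be the tree carrying $X_n\mathsf y^{Y_n}$ at every node of depth $n$. We write just $X$ for $X\mathsf y$ and call it a *signal type*. Thus $X\mathsf y^Y=X\otimes[Y,\overline{\mathsf y}]$. Put $X_{\le n}:=X_0\times\dots\times X_n$, and define $X_{<n}$ similarly.

Officially, positions and directions are numbered. We number those of constructed trees lexicographically, but refer to them by their natural names.

### 2.2 Half-rounds

Drawing positions as vertices turns a polynomial tree into an arbitrary finitely branching rooted ordered tree. Write $|\mathtt p|$ for the set of root positions and $\mathtt p_i$ for the subtree at $i$. Then $\mathtt p_i$ is itself a polynomial tree, with the roles of positions and directions exchanged, and $(\mathtt p_i)_d=\mathtt p_{i,d}$.

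Define
$$H^0(\mathtt p,\mathtt q):=1,\qquad H^{m+1}(\mathtt p,\mathtt q):=\prod_{i:|\mathtt p|}\sum_{j:|\mathtt q|}H^m(\mathtt q_j,\mathtt p_i).$$
The sets $H^{2n}$ form the tower of [Spi26, Definition 3.5], so $\mathbf{PolyTr}(\mathtt p,\mathtt q)=\lim_mH^m(\mathtt p,\mathtt q)$. Connected limits of sets commute with sums and products, so
$$\mathbf{PolyTr}(\mathtt p,\mathtt q)\cong\prod_{i:|\mathtt p|}\sum_{j:|\mathtt q|}\mathbf{PolyTr}(\mathtt q_j,\mathtt p_i).\tag{1}$$
We write the components of a map as $\varphi(i):|\mathtt q|$ and $\varphi_i\colon\mathtt q_{\varphi(i)}\to\mathtt p_i$. Composition satisfies $(\psi\circ\varphi)_i=\varphi_i\circ\psi_{\varphi(i)}$.

### 2.3 Elementary time

Let $\exp_0(n):=n$ and $\exp_{k+1}(n):=2^{\exp_k(n)}$. A function has *elementary growth* if it is bounded by some $\exp_k$. Such functions include the constants and are closed under sums, products, powers, and composition.

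We use Fagin's theorem [Fag74]: an isomorphism-closed class of finite structures over a finite vocabulary is in NP if and only if it is defined by an existential second-order sentence.

## 3 Limits and colimits of polynomial trees

### 3.1 The construction

In this section we construct limits and colimits together. Because (1) reverses arrows, each construction calls the other after half a round.

**Proposition 3.1.** *$\mathbf{PolyTr}$ has all finite limits and colimits.*

*Proof.* It suffices to treat a diagram $D$ indexed by a finite directed graph. We derive two kinds of diagram from it.

- For a compatible family of positions $x:\lim_v|D_v|$, let $D^x$ be the diagram $v\mapsto(D_v)_{x_v}$ on the opposite graph.
- The *graph of elements* of $D$ has vertices $(v,i)$ with $i:|D_v|$, and an edge $(v,i)\to(w,D_u(i))$ for each edge $u\colon v\to w$. For a connected component $c$, let $D^c$ be the diagram $(v,i)\mapsto(D_v)_i$ on $c^{\mathrm{op}}$.

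In both cases the edges carry the backward components $(D_u)_i$. Define corecursively
$$
\begin{aligned}
|\lim D|&:=\lim\nolimits_v|D_v|,&(\lim D)_x&:=\operatorname{colim}D^x,\\
|\operatorname{colim}D|&:=\{\text{components }c\},&(\operatorname{colim}D)_c&:=\lim D^c.
\end{aligned}
$$
The projection to $D_v$ sends $x$ to $x_v$ and continues as a coprojection of $D^x$. The coprojection from $D_v$ sends $i$ to the component $c$ of $(v,i)$ and continues as a projection of $D^c$.

We prove both universal properties for $H^m$, for all diagrams at once, by induction on $m$. The case $m=0$ is trivial. For the inductive step,
$$H^{m+1}(\mathtt r,\lim D)\cong\prod_{k:|\mathtt r|}\sum_x\lim_vH^m((D_v)_{x_v},\mathtt r_k)\cong\lim_vH^{m+1}(\mathtt r,D_v).$$
Since each $c$ is connected, we also have
$$
\begin{aligned}
H^{m+1}(\operatorname{colim}D,\mathtt r)&\cong\prod_c\sum_{k:|\mathtt r|}\lim_{(v,i):c}H^m(\mathtt r_k,(D_v)_i)\\
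&\cong\prod_c\lim_{(v,i):c}\sum_{k:|\mathtt r|}H^m(\mathtt r_k,(D_v)_i)\cong\lim_vH^{m+1}(D_v,\mathtt r).
\end{aligned}
$$
These bijections are composition with the projections and coprojections, so they pass to the limit over $m$. ∎

**Remark 3.2.** For products the construction gives $(\mathtt p\times\mathtt q)_{(i,j)}=\mathtt p_i+\mathtt q_j$. After receiving a direction of $\mathtt p$, the product continues as a child of $\mathtt p$ alone. Nothing further is required of a map to $\mathtt q$, so the obstruction proposed in [Spi26, Remark 3.15] does not arise.

### 3.2 Two kinds of equalizer

The first kind trades directions for positions.

**Lemma 3.3.** *Let $A,D,R$ be sequences of nonempty finite sets. Let $f,g\colon A\mathsf y^{D\times R}\to\mathsf y^{D\times R\times R}$ act on directions by the two projections. Their equalizer carries*
$$A_n^{R_{<n}}\,\mathsf y^{D_n}$$
*at depth $n$. Its inclusion remembers the sequence $u:R_{<n}$ received so far and sends a position $F$ to $F(u)$. The equalizer of $f\otimes S$ and $g\otimes S$ is this tree tensored with $S$.*

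*Proof.* We claim that each node of depth $n$ in the equalizer is the limit of the following diagram. It has a copy of the depth-$n$ node of the domain for every $u:R_{<n}$, and a copy of the depth-$n$ node of the codomain for every pair $(u,u')$. Its edges $u\to(u,u')\leftarrow u'$ are given by $f$ and $g$. For $n=0$ this is the given parallel pair.

A compatible family of positions is any function $R_{<n}\to A_n$. In the graph of elements of the derived diagram, $(u,u',d,r,r')$ is joined to $(u,d,r)$ and to $(u',d,r')$. So there is one component for each $d:D_n$, and its diagram has the claimed form for $n+1$.

After tensoring with $S$, compatibility also requires that all copies stop or that none does. The rest is unchanged. ∎

The example in the introduction is the case $A_n=R_n=2$ and $D_n=1$.

The second kind deletes positions. A *pruning* is a map that is injective on positions and bijective on directions at every node. Up to isomorphism, its domain is obtained from its codomain by deleting some positions and everything below them. Let $\mathtt p^+$ be $\mathtt p$ with two new stops added at every node, so that $\mathtt p\to\mathtt p^+$ is a pruning.

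**Lemma 3.4.** *Let $e\colon\mathtt p\to\mathtt t$ be a pruning, and let $\mathtt q$ have a stop at every node.*

(a) *Every map $\mathtt p\to\mathtt q$ extends along $e$.*

(b) *The map $e$ is an equalizer of two maps $\mathtt t\to\mathtt p^+$.*

(c) *If the nodes of $\mathtt q$ at depth $n$ have at most $\#X_n$ positions, each with at most $\#Y_n$ directions, then $\mathtt q$ is a retract of $X\mathsf y^Y\otimes S$.*

*Proof.* For (a), send each deleted position to the first stop of the current node of $\mathtt q$.

For (b), extend $\mathtt p\to\mathtt p^+$ in two ways, sending deleted positions to the first or to the second new stop. The extensions agree exactly on the retained positions, where both are the identity on directions. The construction in Proposition 3.1 therefore returns $\mathtt p$.

For (c), the section sends position $i$ to $(i,\mathrm{stop})$ if $i$ is a stop, and to $(i,\mathrm{go})$ otherwise. In the latter case it maps $Y_n$ onto the directions $\{0,\dots,m\}$ at $i$ by $d\mapsto\min(d,m)$. The retraction sends these positions back to $i$, acting by inclusion on directions. It sends all other positions to the first stop. Both maps continue in the same way at the children, and their composite on $\mathtt q$ is the identity. ∎

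## 4 The category $\mathbf{Def}$ of definable trees

We now determine what the stateless maps generate.

### 4.1 Definable and elementary maps

**Definition 4.1.** Let $\mathbf{Def}$ be the smallest subcategory of $\mathbf{PolyTr}$ with the following properties.

(i) It contains the constant trees and the stateless maps.

(ii) It is closed under $\otimes$, $[-,-]$, and currying, and contains the associators, unitors, braidings, and evaluations for its objects.

(iii) With each parallel pair it contains the equalizer $e$ of Proposition 3.1, and it contains a map $u$ whenever it contains $e\circ u$.

(iv) It contains the inverse of each of its maps that is invertible in $\mathbf{PolyTr}$.

Its objects and maps are called *definable*. A *definable retract* is one whose section and retraction are both definable.

Condition (iv) says that the factorization property in (iii) holds for *every* definable equalizer of a definable pair. Indeed, such an equalizer differs from the chosen one by a definable isomorphism. Conversely, every isomorphism is an equalizer of $(\mathrm{id},\mathrm{id})$.

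**Definition 4.2.** A tree is *elementary* if, for some $k$, a Turing machine given $n$ writes out its first $n$ rounds within $\exp_k(n)$ steps. A map between elementary trees is *elementary* if its image in $H^{2n}$ can be written out within such a bound.

**Proposition 4.3.** *The elementary trees and maps form a subcategory $\mathbf{Elem}$ that satisfies (i)–(iv). It is closed under finite limits and colimits, including their mediating maps. In particular, $\mathbf{Def}\subseteq\mathbf{Elem}$.*

*Proof.* Constant trees and stateless maps are elementary. For each remaining operation, the first $n$ rounds of the result depend only on the first $n$ rounds of the data. Let $N\ge2$ bound the total number of vertices in the truncated input trees, counted with multiplicity.

A vertex of a tensor product has at most $N^2$ children, and a vertex of an internal hom has at most $(N\cdot N^N)^N$. In Proposition 3.1, the vertices of each iterated derived diagram correspond to distinct vertices of the input trees. There are at most $N$ of them, so a vertex of a limit or colimit has at most $N^N$ children. In each case the truncated result has size elementary in $N$ and $n$, and direct enumeration computes it in elementary time.

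Composites, tensor products, transposes, and structure maps are computed directly from the truncated data. An inverse or mediating map is the unique solution of its defining equations in $H^{2n}$; for mediating maps this was shown in Proposition 3.1. Exhaustive search finds it in elementary time. ∎

The explicit maps in Lemma 3.4 are likewise elementary when the data are.

### 4.2 Memory

In this section we obtain a map that remembers the past.

Call a tree *linear* if every position has exactly one direction. A *path* in it is a sequence $(v_0,\dots,v_n)$ of successive positions. Maps of linear trees are the functions on paths that preserve lengths and prefixes, as in the topos of trees [BMSS12]. Such a map is invertible when it is bijective on paths.

Two maps out of a linear tree *agree along* a path if, when shown that path, they produce the same positions whatever directions they receive.

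**Lemma 4.4.** *Let $V,W$ be definable linear trees, and let $f,g\colon V\otimes W\to\mathtt q$ be definable. There is a definable pruning of $V$ that retains exactly the following paths $v$: those for which $f$ and $g$ agree along $(v',w)$, for every prefix $v'$ of $v$ and every path $w$ of the same length as $v'$.*

*Proof.* Consider any parallel pair out of $V$. We claim that each node of its equalizer is the limit of a diagram consisting of one node of $V$ and parallel pairs from it to nodes of the codomain. At a compatible position, all directions of those nodes are sent to the single direction of $V$. The resulting graph of elements is connected, and its diagram again has the claimed form.

The equalizer is therefore the pruning of $V$ to the paths along which the pair agrees. Apply this to the transposes $V\rightrightarrows[W,\mathtt q]$. A position of $[W,\mathtt q]$ is a function from positions of $W$ to positions of $\mathtt q$. A direction is a position of $W$ together with a direction of $\mathtt q$. Agreement of the transposes is thus the stated condition. ∎

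**Proposition 4.5.** *The map $\mathrm{past}\colon B\to B$ given by $\mathrm{past}(b)_n:=\bigvee_{k<n}b_k$ is definable.*

*Proof.* Define two polynomial maps
$$\{\mathrm{wait},\mathrm{pass},\mathrm{fail}\}\mathsf y\rightrightarrows\mathsf y+2.$$
Both send wait to the position $\mathsf y$ and pass to the first stop, but they send fail to different stops. The corresponding stateless maps agree along a word exactly when its first letter other than wait, if there is one, is pass. We use this test twice.

*Bounding the graph.* Label a position $(b_n,z_n)$ of $B\otimes B$ by wait if it is $(0,0)$, by pass if it is $(1,0)$, and by fail otherwise. Lemma 4.4, with $W=\overline{\mathsf y}$, gives a definable pruning $K$ of $B\otimes B$. Its paths are the pairs $(b,z)$ with $z\le\mathrm{past}(b)$ in every round.

*Selecting the largest solution.* Label a position $((b_n,z_n),(b'_n,z'_n))$ of $K\otimes K$ by pass if $b_n\ne b'_n$. Label it by fail if $b_n=b'_n$ and $z_n<z'_n$, and by wait otherwise. This labelling is a stateless map composed with the inclusion of $K\otimes K$. Apply Lemma 4.4 with $V=W=K$.

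If $z=\mathrm{past}(b)$, then no fail can occur while $b'$ has agreed with $b$, so $(b,z)$ is retained. Otherwise the choice $(b',z')=(b,\mathrm{past}(b))$ produces a fail and no pass. The resulting pruning is therefore the graph of $\mathrm{past}$. Its first projection $\pi_1$ is a definable isomorphism, and $\mathrm{past}=\pi_2\circ\pi_1^{-1}$. ∎

### 4.3 Quantifiers and computation

In this section we build power types and simulate Turing machines in them.

Call a definable signal type $X$ *copyable* if the diagonal $X\to X\otimes X$ and the unique map $X\to\overline{\mathsf y}$ are definable. Constant signal types are copyable, as are tensor products of copyable types.

**Lemma 4.6.** *For copyable $X,Z$ there is a copyable signal type $X\Rightarrow Z$ with $(X\Rightarrow Z)_n=Z_n^{X_{\le n}}$. The evaluation map, which outputs $F_n(x_0,\dots,x_n)$ in round $n$, is definable. For any definable linear $V$, every definable map $V\otimes X\to Z$ has a definable transpose $V\to(X\Rightarrow Z)$.*

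*Proof.* There are two maps $[X,Z]\otimes X\otimes X\to\overline{\mathsf y}$ that evaluate at one copy of $X$ and discard what remains. Their transposes $[X,Z]\rightrightarrows[X\otimes X,\overline{\mathsf y}]$ are the maps of Lemma 3.3 for $A_n=Z_n^{X_n}$, $D_n=1$, and $R_n=X_n$. Their equalizer has the stated form, and evaluation is obtained by restriction.

A linear tree has only one map to $\overline{\mathsf y}$. Hence every map $V\to[X,Z]$ equalizes the pair, which gives the transposes.

Using these transposes, the canonical maps
$$(X\Rightarrow Z)\otimes(X\Rightarrow Z)\to(X\Rightarrow(Z\otimes Z)),\qquad\overline{\mathsf y}\to(X\Rightarrow\overline{\mathsf y})$$
are definable. Both are isomorphisms. Composing their inverses with the maps induced by $Z\to Z\otimes Z$ and $Z\to\overline{\mathsf y}$ shows that $X\Rightarrow Z$ is copyable. ∎

A *predicate* on $X$ is a map $X\to B$, or equivalently a set of paths of $X$. In formulas, all variables range over paths of one common length. Definable predicates on copyable types are closed under Boolean operations and substitution of definable maps. By Proposition 4.5, they are also closed under "in some earlier round", and hence under "in some round so far" and "in every round so far".

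**Lemma 4.7.** *Let $X,Z,W$ be copyable, let $R$ be a definable predicate on $X\otimes Z\otimes W$, and let $f\colon X\to Z$ be a map. Suppose that $z=f(x)$ holds exactly when $R(x',z',w)$ holds for all prefixes $(x',z')$ of $(x,z)$ and all $w$. Then $f$ is definable.*

*Proof.* Apply Lemma 4.4 to $R$ and the constantly true predicate. This gives the graph of $f$ as a definable pruning of $X\otimes Z$. Invert its first projection and compose with its second. ∎

Put $PX:=(X\Rightarrow B)$, so that $(PX)_n$ is the power set of $X_{\le n}$. Evaluation makes the predicate $x\in F_n$ definable. The *simple types* are generated from $B$ by $\otimes$ and $P$. They are copyable, and
$$\#(P^kB)_n\ge\exp_k(n)\qquad(k\ge1).\tag{2}$$

We order the sets $X_n$ and $X_{\le n}$ by recursion on the simple type $X$. Use $0<1$ on $B_n$ and the lexicographic order on $(X\otimes Z)_n$. Order $X_{\le n}$ lexicographically, earliest round first. Order $(PX)_n$ by reading subsets as binary numerals, with greater paths as more significant digits.

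**Proposition 4.8.** *For each simple type $X$, the following predicates are definable:*

(a) *"$x_n<x'_n$", "$x'_n$ is the successor of $x_n$", "$x_n$ is least", and "$x_n$ is greatest", where $n$ is the current round;*

(b) *the corresponding four predicates for whole paths;*

(c) *$\exists x.\,R(v,x)$, for each copyable $V$ and each definable predicate $R$ on $V\otimes X$.*

*Proof.* We show that (a) implies (b) and (c) for a given $X$, and then prove (a) by induction on $X$.

*Paths.* Let $\Delta$ say that $x$ and $x'$ differed in some earlier round. Then $x<x'$ holds exactly when, in some round $k$ so far, $\Delta$ failed and $x_k<x'_k$. A path is least or greatest exactly when all its entries are. Finally, $x'$ is the successor of $x$ exactly when $x<x'$ and the following hold in every round $k$ so far:

- if $\Delta$ fails, then $x'_k$ is $x_k$ or its successor;
- if $\Delta$ holds, then $x_k$ is greatest and $x'_k$ is least.

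*Quantifiers.* Consider unknowns $G$ of type $PX$ and $b$ of type $B$. In each round $n$ require, for all $x,x'$,
$$
\begin{aligned}
x\text{ is least}&\implies\big(x\in G_n\iff R(v,x)\big),\\
x'\text{ is the successor of }x&\implies\big(x'\in G_n\iff(x\in G_n\text{ or }R(v,x'))\big),\\
x\text{ is greatest}&\implies\big(b_n=1\iff x\in G_n\big).
\end{aligned}
$$
Induction along the order shows that there is exactly one solution. In it, $G_n$ consists of the paths at or above some witness for $R(v,-)$, and $b_n$ records whether a witness exists. Lemma 4.7 makes $v\mapsto(G,b)$ definable, which proves (c).

*Induction.* For $B$, the predicates in (a) are stateless. For a tensor product they are Boolean combinations of those for the factors.

For $PX$, we have $F_n<F'_n$ exactly when there is an $x\in F'_n\setminus F_n$ above which the two sets agree. For the successor relation, require also that every path below $x$ lies in $F_n\setminus F'_n$. The least and greatest elements are the empty and full sets. All four predicates are definable by (b) and (c) for $X$. ∎

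Quantifying over $P(X\otimes\dots\otimes Z)$, and using only the current entry, amounts to quantifying over all relations on $X_{\le n}\times\dots\times Z_{\le n}$. Thus every second-order formula about these ordered sets gives a definable predicate.

**Proposition 4.9.** *Every elementary map between simple types is definable.*

*Proof.* The graph of such a map is an elementary predicate on a simple type. By Lemma 4.7, it suffices to define each elementary predicate $R$ on a simple type $X$.

Write $\operatorname{rk}$ for the number of predecessors in a finite linear order. The order on $X_{\le n}$ can be computed in elementary time. So there are $k\ge1$ and a Turing machine $T$ that, on input $(2^{n+1}-1,\operatorname{rk}x)$, decides $R(x)$ for $x:X_{\le n}$ within $\exp_k(n)$ steps.

Consider the finite linear orders $U$ with distinguished elements $c,d$ such that $T$ accepts $(\operatorname{rk}c,\operatorname{rk}d)$ within $\#U$ steps. This class is closed under isomorphism and decidable in polynomial time. By Fagin's theorem it is defined by a second-order formula $\Phi(c,d)$.

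Let $W:=X\otimes B\otimes P^kB$. The set $W_{\le n}$ is at least as large as $X_{\le n}$ and $B_{\le n}$, and it has at least $\exp_k(n)$ elements by (2). Hence $R(x)$ holds exactly when there are $c,d:W_{\le n}$ and $b:B_{\le n}$ such that
$$b\text{ is greatest},\qquad\operatorname{rk}c=\operatorname{rk}b,\qquad\operatorname{rk}d=\operatorname{rk}x,\qquad W_{\le n}\models\Phi(c,d).$$
Equality of ranks says that there is a bijection between the sets of predecessors, so it is second-order. The whole formula is independent of $n$, and therefore defines $R$. ∎

### 4.4 From signal types to arbitrary trees

In this section we restore directions and stops. Call $X\mathsf y^Y\otimes S$ *standard* if $X$ and $Y$ are simple.

We will use the following way of splitting idempotents. Suppose that all elementary endomaps of a definable tree $A$ are definable. Then every elementary retract of $A$ is elementarily isomorphic to a definable retract of $A$. To obtain it, take the equalizer of the associated idempotent and the identity, and factor the idempotent through it.

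**Proposition 4.10.** *Every elementary map between definable retracts of standard trees is definable.*

*Proof.* By composing with the sections and retractions, it suffices to treat standard trees.

*Without stops.* Let $f\colon X\mathsf y^Y\to X'\mathsf y^{Y'}$ be elementary, with all four types simple. In round $n$ it produces a position $\alpha_n(x_{\le n},e_{<n})$ and a direction $\beta_n(x_{\le n},e_{\le n})$, where $e$ is the sequence of directions received. By Proposition 4.9, the map $(\alpha,\beta)\colon X\otimes Y'\to X'\otimes Y$ is definable. Hence so is
$$X\otimes[Y,\overline{\mathsf y}]\otimes Y'\longrightarrow X'\otimes[Y,\overline{\mathsf y}]\otimes Y\longrightarrow X'.$$
Its transpose $\hat f\colon X\mathsf y^Y\to[Y',X']$ produces the constant function with value $\alpha_n$, and acts by $\beta_n$ on directions.

Let $M_n$ be the set of functions $Y'_n\to X'_n$. By (2), the signal type $M$ is an elementary retract of a simple type, so we may take it to be a definable retract. Elementary maps between tensor products of $M$ and simple types are then definable.

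Define $M\otimes[Y',\overline{\mathsf y}]\otimes Y'\to X'$ by copying $Y'$, applying the function in $M$ to one copy, and feeding the other to $[Y',\overline{\mathsf y}]$. Its transpose $\kappa\colon M\mathsf y^{Y'}\to[Y',X']$ is the identity of $M_n\mathsf y^{Y'_n}$ at every node of depth $n$, so it is invertible. If $\epsilon\colon M\to X'$ evaluates at the least element in each round, then
$$f=(\epsilon\otimes\mathrm{id})\circ\kappa^{-1}\circ\hat f.$$

*With stops.* Read the positions of $B$ as go and stop. Let $\mathrm{read}\colon S\to B\otimes S$ copy the position. Let $\mathrm{halt}\colon B\otimes S\to S$ go exactly when both factors go. Both maps are stateless.

Given an elementary $f\colon X\mathsf y^Y\otimes S\to X'\mathsf y^{Y'}\otimes S$, define
$$g\colon(X\otimes B)\mathsf y^Y\to(X'\otimes B)\mathsf y^{Y'}$$
to imitate $f$ up to and including its first stop output, and to make the least choices afterwards. This map is elementary, and hence definable by the first part. Since $f$ sends stops to stops, up to reordering of factors we have
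$$f=(\mathrm{id}\otimes\mathrm{halt})\circ(g\otimes S)\circ(\mathrm{id}\otimes\mathrm{read}).\qquad∎$$

**Theorem 4.11.** *The inclusion $\mathbf{Def}\subseteq\mathbf{Elem}$ is an equivalence of categories. That is, every elementary tree is elementarily isomorphic to a definable tree, and a map between definable trees is definable if and only if it is elementary.*

*Proof.* Call a definable tree $\mathtt p$ *tame* if there is a definable pruning $\mathtt p\to\mathtt t$, where $\mathtt t$ is a definable retract of a standard tree. Tameness is invariant under definable isomorphism. Every node of such a $\mathtt t$ receives a map from a node of the standard tree, so it has a stop.

For any elementary $\mathtt p$, Lemma 3.4(c) and (2) make $\mathtt p^+$ an elementary retract of a standard tree. Composing the pair in Lemma 3.4(b) with the section does not change its equalizer. Proposition 4.10 therefore gives:

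$(*)$ Every elementary pruning into a definable retract of a standard tree is an equalizer of a definable pair.

*Elementary maps between tame trees are definable.* Let $e\colon\mathtt p\to\mathtt t$ and $e'\colon\mathtt q\to\mathtt t'$ witness tameness, and let $\varphi\colon\mathtt p\to\mathtt q$ be elementary. By Lemma 3.4(a), we have $e'\varphi=\psi e$ for an elementary $\psi\colon\mathtt t\to\mathtt t'$. Proposition 4.10 makes $\psi$ definable. By $(*)$ and the factorization property for $e'$, the map $\varphi$ is definable.

*Every elementary tree has a tame copy.* Splitting the idempotent above gives a definable retract $\mathtt t$ of a standard tree, elementarily isomorphic to $\mathtt p^+$. By $(*)$, the pruning $\mathtt p\to\mathtt t$ is an equalizer of a definable pair. The chosen equalizer of this pair is tame, and it is elementarily isomorphic to $\mathtt p$ by Proposition 4.3.

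*Every definable tree is tame.* We argue by induction on its construction.

A constant tree $\overline p$ is a stateless pruning of $\overline{p+1}$. The construction in Lemma 3.4(c) makes the latter a stateless retract of a standard tree, with $X=Y=B^{\otimes m}$ for large $m$.

For tensor products, note that $\otimes$ preserves prunings and retracts. The canonical map $[Y,\overline{\mathsf y}]\otimes[Y',\overline{\mathsf y}]\to[Y\otimes Y',\overline{\mathsf y}]$ is an isomorphism, and $S\otimes S=\overline{\mathsf y+3}$ is a stateless retract of $B\otimes B\otimes S$. So a tensor product of standard trees is a definable retract of a standard tree. It follows that tame trees are closed under $\otimes$.

For $[\mathtt p,\mathtt q]$ with $\mathtt p,\mathtt q$ tame, choose a tame $\mathtt r$ and an elementary isomorphism $\theta\colon\mathtt r\to[\mathtt p,\mathtt q]$. The corresponding map $\mathtt r\otimes\mathtt p\to\mathtt q$ is an elementary map of tame trees. It is therefore definable, and so is $\theta$.

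For an equalizer $e\colon E\to\mathtt p$ of a definable pair with $\mathtt p$ tame, choose a tame $\mathtt r$ and an elementary isomorphism $\theta\colon\mathtt r\to E$. Then $e\theta$ is an elementary map of tame trees, so $\theta$ is again definable. ∎

By Proposition 4.3, $\mathbf{Def}$ thus has all finite limits and colimits, although only equalizers were among its operations. It also contains the behavior of every finite-state dynamic organization between finite polynomials, and much more.

**Corollary 4.12.** *For every $k$ there is a definable map $\overline{\mathsf y}\to\overline{2\mathsf y}$ whose $n$th output cannot be computed in time $O(\exp_k(n))$. There is also a definable tree that admits a map from $\overline{\mathsf y}$, but no computable one.*

*Proof.* The time hierarchy theorem [HS65] supplies an elementary bit sequence that cannot be computed within the given bound. Theorem 4.11 makes it definable.

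For the second claim we use Kleene's tree [Kle52]. Retain a path $(b_0,\dots,b_n)$ of $B$ if $b_j$ differs from the output of machine $j$ whenever $j\le n$ and that machine halts on input $j$ within $n$ steps. This is an elementary pruning with paths of every length. It has an infinite branch by König's lemma, and no machine computes one. Take its definable copy. ∎

## 5 Relationship to $\mathbb O\mathbf{rg}$; alternating limits and colimits

Every map between constant trees is the behavior of a state in some dynamic organization, if infinite state sets are allowed [Spi26, Proposition 3.9]. In this section we admit all maps, computable or not, and ask which interfaces finite limits and colimits can reach.

**Definition 5.1.** Let $\mathcal H_0$ be the class of constant trees. For $k\ge1$, let $\mathcal H_k$ be the closure of $\mathcal H_{k-1}$ under isomorphism and under finite limits (for odd $k$) or finite colimits (for even $k$).

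Let $a_{\mathtt p}(n)$ be the greatest number of positions at a node of depth $n$. Let $b_{\mathtt p}(n)$ be the greatest number of directions at such a position. Empty maxima are $0$. Let $E_k$ be the class of functions bounded by $\exp_k(c(n+1))$ for some integer $c\ge1$. For $k\ge1$ put
$$\mathcal G_k:=\begin{cases}\{\mathtt p\mid a_{\mathtt p}\in E_{k+1},\ b_{\mathtt p}\in E_k\}&k\text{ odd},\\ \{\mathtt p\mid a_{\mathtt p}\in E_k,\ b_{\mathtt p}\in E_{k+1}\}&k\text{ even}.\end{cases}$$

For $k\ge1$, the class $E_k$ is closed under sums, products, and the shift $n\mapsto n+1$. If $f,g\in E_k$, then $f^g\le2^{fg}$ lies in $E_{k+1}$. For $k\ge2$, taking logarithms shows that $E_k$ is also closed under the partial products $f\mapsto\prod_{j\le n}f(j)$.

Write $\langle\mathtt r\rangle$ for the tree with a single root position, whose subtree is $\mathtt r$. By the construction in Proposition 3.1, the contravariant functor $\langle-\rangle$ sends equalizers to coequalizers, and $\mathtt p\cong\sum_i\langle\mathtt p_i\rangle$.

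### 5.1 Bounds on growth

**Lemma 5.2.** *Let $\mathtt q^1,\dots,\mathtt q^N$ satisfy $a_{\mathtt q^v}\le a$ and $b_{\mathtt q^v}\le b$, for functions $a,b\ge1$.*

(a) *If there is a jointly monic family $\mathtt p\to\mathtt q^v$, then $a_{\mathtt p}(n)\le a(n)^{N_n}$ and $b_{\mathtt p}(n)\le N_{n+1}$, where $N_n:=N\prod_{j<n}b(j)$.*

(b) *If there is a jointly epic family $\mathtt q^v\to\mathtt p$, then $a_{\mathtt p}(n)\le N_{n+1}$ and $b_{\mathtt p}(n)\le b(n)^{N_{n+1}}$, where $N_n:=N\prod_{j<n}a(j)$.*

*Proof.* We follow each kind of family through half a round.

*Monic families.* Let $f^v\colon\mathtt p\to\mathtt q^v$ be jointly monic. By (1), a map $\langle\mathtt r\rangle\to\mathtt p$ is a position $i$ together with a map $\mathtt p_i\to\mathtt r$. Taking $\mathtt r$ terminal shows that $|\mathtt p|\to\prod_v|\mathtt q^v|$ is injective. Fixing $i$ and varying $\mathtt r$ shows that the maps $f^v_i$ into $\mathtt p_i$ are jointly epic.

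*Epic families.* Let $f^v\colon\mathtt q^v\to\mathtt p$ be jointly epic. Maps $\mathtt p\to\overline1+\overline1$ are subsets of $|\mathtt p|$, so $\sum_v|\mathtt q^v|\to|\mathtt p|$ is surjective.

For each $i$, the maps $f^v_j\colon\mathtt p_i\to\mathtt q^v_j$ with $f^v(j)=i$ are jointly monic. To see this, suppose that $u,u'\colon\mathtt r\to\mathtt p_i$ agree after all of them. Define two maps $\mathtt p\to\langle\mathtt r\rangle+\overline1$, using $u$ or $u'$ at $i$ and sending all other positions to $\overline1$. These have equal composites with every $f^v$, so $u=u'$.

*Counting.* Apply these two facts alternately. In (a), each node of $\mathtt p$ at depth $n$ has a jointly monic family of at most $N_n$ maps to depth-$n$ nodes of the $\mathtt q^v$. It therefore has at most $a(n)^{N_n}$ positions. At each position, both the number of directions and the size of each next family are at most $N_nb(n)=N_{n+1}$.

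In (b), each node of depth $n$ has a jointly epic family of size at most $N_n$. It therefore has at most $N_na(n)=N_{n+1}$ positions. The subtree at each position has a jointly monic family of size at most $N_{n+1}$. This gives the bound on directions, and jointly epic families of the same size at the children. ∎

### 5.2 Attaining the bounds

**Lemma 5.3.** *Let $k\ge1$, $a_{\mathtt p}\in E_{k+1}$, and $b_{\mathtt p}\in E_k$. Then $\mathtt p$ is obtained by three successive equalizers from trees $\mathtt h$ with $a_{\mathtt h}$ bounded and $b_{\mathtt h}\in E_k$. If $k=1$ and $b_{\mathtt p}$ is bounded, these trees can be taken constant.*

*Proof.* Choose $c$ with $a_{\mathtt p}(n)+2\le\exp_{k+1}(c(n+1))$, and take
$$\#A_n=\exp_{k+1}(c),\qquad\#D_n=b_{\mathtt p}(n)+1,\qquad\#R_n=\exp_k(c(n+2)).$$
In the special case, take $\#R_n=2^c$ instead, and let $D$ be constant and sufficiently large. In both cases $A_n^{R_{<n}}$ has at least $a_{\mathtt p}(n)+2$ elements.

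Let $E$ be the equalizer of $f\otimes S$ and $g\otimes S$ in Lemma 3.3. The domain and codomain of this pair have the required growth. By Lemma 3.4(c), the tree $\mathtt p^+$ is a retract of $E$, and hence an equalizer of two endomaps of $E$. By Lemma 3.4(b), the tree $\mathtt p$ is an equalizer of two endomaps of $\mathtt p^+$. ∎

**Theorem 5.4.** *We have $\mathcal H_1\subseteq\mathcal G_1$, and $\mathcal H_k=\mathcal G_k$ for every $k\ge2$. The hierarchy is strict, and its union consists exactly of the trees for which $a_{\mathtt p}$ and $b_{\mathtt p}$ have elementary growth.*

*Proof.* *The inclusions $\mathcal H_k\subseteq\mathcal G_k$.* The trees that have a finite jointly monic family of maps into a given class are closed under finite limits. The dual statement holds for colimits. So Lemma 5.2 applies to each member of $\mathcal H_k$, with the $\mathtt q^v$ in $\mathcal H_{k-1}$.

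For $k=1$, the bounds $a,b$ can be taken constant. Then $N_n\in E_1$ and the claim follows. For $k\ge2$, induction lets us take $a,b\in E_k$. Then $N_n\in E_k$, and part (a) or (b), according to the parity of $k$, gives the bounds defining $\mathcal G_k$.

*The reverse inclusions.* We use induction on $k\ge2$. Let $\mathtt p\in\mathcal G_k$. If $k$ is odd, Lemma 5.3 builds $\mathtt p$ by equalizers from members of $\mathcal G_{k-1}=\mathcal H_{k-1}$.

If $k$ is even, each $\mathtt p_i$ satisfies the hypothesis of Lemma 5.3, because $a_{\mathtt p_i}(n)\le b_{\mathtt p}(n)$ and $b_{\mathtt p_i}(n)\le a_{\mathtt p}(n+1)$. So $\langle\mathtt p_i\rangle$ is built by coequalizers from trees $\langle\mathtt h\rangle$ with $a_{\langle\mathtt h\rangle}\in E_k$ and $b_{\langle\mathtt h\rangle}$ bounded. These lie in $\mathcal H_{k-1}$, by the special case of Lemma 5.3 when $k=2$ and by induction otherwise. Hence $\mathtt p\cong\sum_i\langle\mathtt p_i\rangle$ lies in $\mathcal H_k$.

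*Strictness.* The introductory example lies in $\mathcal H_1$ and is not isomorphic to a constant tree. The classes $E_k$ increase strictly, and the trees $X\mathsf y^Y$ realize every pair of positive growth functions. This gives the remaining strict inclusions. Finally, $\bigcup_kE_k$ consists of the functions of elementary growth. ∎

The trees of elementary growth are also closed under $\otimes$ and $[-,-]$, by the size estimates in Proposition 4.3. So no finite combination of these operations with finite limits and colimits leads from constant trees to the signal type with $\exp_n(1)$ positions in round $n$.

**Remark 5.5 (Infinite arities).** Finiteness is essential to the hierarchy. Suppose that arities come from a Grothendieck universe containing $\mathbb N$. The proofs of Proposition 3.1 and Lemma 3.4(b) still apply, with derived diagrams indexed by graphs in that universe. Every tree is now a pruning of the constant tree on the sum of all its node polynomials. Applying this to $\mathtt p$ and to $\mathtt p^+$ exhibits $\mathtt p$ as a single equalizer of two maps between constant trees.
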